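# The PENSE Path: Discontinuities and the Limits of Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust penalized regression estimators are usually computed on a grid of penalty levels, with each solution serving as the starting point for the next. We study the limits of this practice for the penalized elastic net S-estimator (PENSE), with the bisquare loss and no intercept. For every elastic net penalty, and for $2\le p\le cn$ with $c$ a small constant, the maximal number of jumps of the exact regularization path is $(n/p)^{\Theta(p)}$. The jumps in our example have a size that does not shrink with $n$ or $p$. We also find the exact worst-case approximation ratio of warm starts when the scale is tuned with $\delta\le1/2$. If global minimizers are supplied at two penalty levels with ratio $R$, this approximation ratio is $(1+\sqrt R)/2$ at their geometric mean, however fine the grid between them. Finally, outliers are not needed for discontinuities. For the ridge penalty, independent standard Gaussian predictors, Gaussian errors and $p/n$ above a constant, the path has $\Omega(\min\{n,(p/n)^{1/4}\})$ discontinuities in a certain interval, with probability tending to one. If also $p/n^2\to\infty$, reweighted iterations started on the path and run within that interval never change the set of rejected observations, and so they lose the global minimum.

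# 1 Introduction

In biomarker studies, a regression model is often fitted to many molecular measurements on few patients, some of whom are atypical. The amount of penalization is not known beforehand. The analyst therefore computes a whole regularization path and chooses a point on it. The selected markers and the patients flagged as outliers both depend on how well that path was computed.

Several estimators combine a penalty with a high breakdown point, including S-Ridge [1], SparseLTS [2], MM-LASSO [3] and the PENSE estimator of Cohen Freue, Kepplinger, Salibián-Barrera and Smucler [4]. Their objective functions are not convex, and good initial estimates are expensive. The algorithm in [4] computes such "cold" starts at a few penalty levels and reaches the others by "warm" starts. Adaptive PENSE is computed along similar lines [5]. As noted in [4], this presumes that neighbouring penalty levels have similar solutions.

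For convex problems, the complexity of regularization paths has been studied in detail. The paths of the support vector machine [6] and the LASSO [7] can have exponentially many linear pieces. In general position the LASSO path is nevertheless continuous, and the Ridge path is analytic. For robust estimators, the closest work we know of is by Kepplinger and Wei [8], who connect the instability of robust cross-validation with multiple local minima and non-smooth paths. We are not aware of earlier bounds on the number of discontinuities, of a sharp guarantee for warm starts, or of a proof that discontinuities accumulate on uncontaminated Gaussian data. This paper gives results on all three questions.

Section 2 describes the path and its computation. Section 3 states the results and Section 4 concludes. The proofs of the theorems are collected in Section 5.

# 2 The regularization path of PENSE

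Consider observations $(\mathbf x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, with residuals $r_i(\beta)=y_i-\mathbf x_i^\top\beta$. We use no intercept and no preliminary standardization. Averages over $i=1,\dots,n$ are written $\langle\cdot\rangle$. Fix $\delta\in(0,1)$ and $\alpha\in[0,1]$, put $h=1-\delta$, and let
$$\rho(t)=1-(1-t^2)_+^3,\qquad \hat\sigma(\beta)=\inf\{\sigma>0:\langle\rho(r(\beta)/\sigma)\rangle\le\delta\}.$$
Another cut-off in the bisquare function would only rescale the penalty level. PENSE minimizes
$$\mathcal L_\lambda(\beta)=\hat\sigma(\beta)^2+\lambda P(\beta),\qquad P(\beta)=\sum_j\pi(\beta_j),\qquad \pi(b)=\tfrac12(1-\alpha)b^2+\alpha|b|. \tag{1}$$

The scale is lower semicontinuous, so the minimum $V(\lambda)$ is attained for every $\lambda>0$. If $\hat\sigma>0$, then $\langle\rho(r/\hat\sigma)\rangle=\delta$ and some $|r_i|/\hat\sigma$ lies in $(0,1)$, since otherwise a smaller scale would be feasible. By the implicit function theorem, $\hat\sigma$ is continuously differentiable wherever it is positive.

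A *path* is any choice $\lambda\mapsto\hat\beta(\lambda)$ of global minimizers. We call $\lambda$ a *jump* if two global minimizers at $\lambda$ have different penalties, or equivalently different scales. The function $V$ is concave, and the penalty of each minimizer is a supergradient of $V$. Hence at a jump $V$ is not differentiable and every path is discontinuous.

## 2.1 Algorithm

For $\hat\sigma(\beta)>0$, let $a_i(\beta)=(1-r_i^2/\hat\sigma^2)_+$. Observation $i$ is *rejected* if $a_i(\beta)=0$. Put $m(s)=3s^2-2s^3$. The next lemma adapts the half-quadratic representation of redescending losses [9] to the M-scale.

**Lemma 2.1.** *For $a\in[0,1]^n$ with $\langle m(a)\rangle>h$, let $w_i=3a_i^2/(\langle m(a)\rangle-h)$. Then $\hat\sigma(\beta)^2\le\langle w\,r(\beta)^2\rangle$ for all $\beta$. If $\hat\sigma(\beta)>0$, then $a=a(\beta)$ is allowed and gives equality.*

*Proof.* We have $1-\rho(t)=\max_{s\in[0,1]}\{m(s)-3s^2t^2\}$, with the maximum at $s=(1-t^2)_+$. Thus $\sigma^2>\langle wr^2\rangle$ implies $\langle1-\rho(r/\sigma)\rangle\ge h$. For $a=a(\beta)$, the scale equation reads $\langle m(a)\rangle-h=3\langle a^2r^2\rangle/\hat\sigma^2>0$. □

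A step of the iteratively reweighted elastic net (IRWEN) computes $w$ from $a(\beta)$ and then minimizes $\langle wr^2\rangle+\lambda P$. If $\hat\sigma(\beta)=0$, we leave $\beta$ unchanged. By Lemma 2.1, a step never increases $\mathcal L_\lambda$.

These weights are the ones obtained in [4] from the gradient of (1). There they are also rescaled to sum to $n$, which amounts to changing the penalty level of the step. We use the unscaled weights, whose fixed points with positive scale are stationary for (1).

## 2.2 Warm starts on a grid of penalty values

Fix a finite grid of penalty levels and a subset of *cold nodes* that contains both ends. Following [4], the grid is swept once downwards and once upwards. At each node IRWEN starts from the result at the preceding node, and the better of the two sweeps is reported.

We give this strategy an advantage: at every cold node it receives an exact global minimizer. The failures shown below are therefore not caused by a poor initial estimator.

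# 3 Properties

## 3.1 Number of jumps

Let $J(n,p)$ be the supremum of the number of jumps over all data sets of the given size.

**Theorem 3.1.** *Let $\alpha\in[0,1]$ and $0<\epsilon<\min(\delta,1-\delta)$. There are $n_0$ and $b_*>0$, depending only on $\delta$ and $\epsilon$, such that for $n\ge n_0$ and $2\le p\le\epsilon n/4$,*
$$2\Big\lfloor\frac{\epsilon n}{2p}\Big\rfloor^{p-1}-1\ \le\ J(n,p)\ \le\ \Big(\frac{Cn}{p}\Big)^{2p+2},$$
*where $C$ is absolute. The lower bound holds on a non-empty open set of data sets. At each jump that it counts, two global minimizers have second coefficients above $b_*/2$ and below $-b_*/2$, respectively.*

Thus $\log J(n,p)$ has order $p\log(n/p)$. When $p$ is a small multiple of $n$, one coefficient can change sign exponentially many times without coming close to zero. This happens even for the ridge penalty, and at most $\epsilon n$ leverage points are needed.

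The example forces the path to count through the points of a thin lattice. It is in the spirit of the exponential examples for parametric integer programs [10]. The proof is in Section 5.1.

## 3.2 Accuracy of warm starts

Many jumps do not by themselves imply that warm starts give poor objective values. Let $\lambda_-<\lambda_+$ be consecutive cold nodes and let $\lambda$ be a grid point strictly between them. Put
$$R=\frac{\lambda_+}{\lambda_-},\qquad x=\frac{\lambda}{\lambda_-},\qquad \Gamma=\frac{R-1}{x+R/x-2}.$$

**Theorem 3.2.** *Fix $\alpha\in[0,1]$, the grid and the cold nodes.*

*i) For every data set, the estimate reported at $\lambda$ has objective value at most $\Gamma V(\lambda)$.*

*ii) If $\delta\le1/2$, then for every $\gamma>0$ there is a data set with $p=1$ and $V(\lambda)>0$ such that*
$$\mathcal L_\lambda(\beta)\ge(\Gamma-\gamma)V(\lambda)$$
*for every $\beta$ reachable from a global minimizer at a cold node by IRWEN steps at grid values, taken in any order. This remains true if the weights are rescaled to sum to $n$.*

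The factor $\Gamma$ is largest at $x=\sqrt R$, where it equals $(1+\sqrt R)/2$. For cold nodes one decade apart, this exceeds 2. In the worst case, neither a finer grid nor further sweeps improve on simply reusing the two cold solutions. For $\delta\le1/2$, guaranteeing a factor $1+\gamma$ on arbitrarily fine grids with prespecified cold nodes requires exactly that $R\le(1+2\gamma)^2$.

Part (i) uses only descent and the concavity of $V$, as in general path approximation schemes [11]. The proof is in Section 5.2.

## 3.3 Uncontaminated Gaussian data

The preceding examples are adversarial. We now show that discontinuities are typical in a model without outliers. We assume:

X0. The $\mathbf x_i$ are independent $N_p(\mathbf 0,\mathbf I)$ vectors.

F0. $y_i=\mathbf x_i^\top\beta_0+u_i$, where $\beta_0$ is any non-random vector and the $u_i$ are independent $N(0,\sigma_0^2)$, $\sigma_0>0$, independent of the predictors.

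**Theorem 3.3.** *Assume [X0], [F0] and $\alpha=0$. There are positive constants $c$, $C_0$ and $\ell_1<\ell_2$, depending only on $\delta$, with the following properties. Let $n\to\infty$ with $p\ge C_0n$, and put $\Lambda_n=[2p\ell_1/n,\ 2p\ell_2/n]$.*

*i) With probability tending to one, every path has at least*
$$c\,\min\{n,\ (p/n)^{1/4}\}$$
*discontinuities in $\Lambda_n$ at which the number of rejected observations changes.*

*ii) Suppose that $p/n^2\to\infty$ and fix $\gamma>0$. With probability tending to one, the following holds for all $\lambda_0\in\Lambda_n$. IRWEN steps at levels in $\Lambda_n$, started from a global minimizer at $\lambda_0$, never change the set of rejected observations. No iterate is a global minimizer at any $\lambda\in\Lambda_n$ with $|\lambda/\lambda_0-1|\ge\gamma$.*

The number of discontinuities therefore diverges whenever $p/n\to\infty$, and it is at least linear in $n$ when $p\ge n^5$.

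The proof, in Section 5.3, shows that on $\Lambda_n$ each observation is either rejected or fitted closely. A positive fraction of the observations must change status across the interval, and most of them do so in small groups.

# 4 Conclusions

The exact PENSE path can jump $(n/p)^{\Theta(p)}$ times when $2\le p\le cn$. For $\delta\le1/2$, the worst-case accuracy of warm starts is determined by the spacing of the cold nodes. For the ridge penalty in very high dimensions, warm starts lose the global minimum even on clean Gaussian data.

Some questions remain. The exponents in Theorem 3.1 differ by a factor of about two for large $p$. Theorem 3.3 covers only $\alpha=0$, and we do not claim that its exponent $1/4$ is sharp. Its interval lies where the retained observations are nearly interpolated, which need not be where cross-validation places the penalty. All our results concern the objective (1), and a larger objective value does not necessarily mean worse prediction.

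# 5 Technical Appendix

## 5.1 Number of jumps

Both worst-case examples use extreme leverage points. Call some observations *pins* and replace each of them by $(N\mathbf x_i,Ny_i)$. Denote the resulting scale by $\hat\sigma_N$, and let $v(\beta)$ count the pins with non-zero residual. As $N\to\infty$, $\hat\sigma_N$ increases pointwise to
$$\hat\sigma_\infty(\beta)=\inf\Big\{\sigma>0:\ v(\beta)+\sum_{i\text{ not a pin}}\rho(r_i/\sigma)\le n\delta\Big\},$$
where $\inf\emptyset=\infty$. Write $\mathcal L^N_\lambda$ and $\mathcal L^\infty_\lambda$ for the corresponding objectives.

**Lemma 5.1.** *Suppose that $\hat\sigma_\infty$ is finite somewhere, that $\lambda_N\to\lambda>0$, and that $\beta_N$ minimizes $\mathcal L^N_{\lambda_N}$. Then $(\beta_N)$ is bounded. If $\beta_N\to\beta$ along a subsequence, then $\beta$ minimizes $\mathcal L^\infty_\lambda$ and $\hat\sigma_N(\beta_N)\to\hat\sigma_\infty(\beta)$ along that subsequence.*

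*Proof.* Since $\hat\sigma_N\le\hat\sigma_\infty$, we have $\limsup\mathcal L^N_{\lambda_N}(\beta_N)\le\inf\mathcal L^\infty_\lambda$, which also gives boundedness. Monotonicity and lower semicontinuity give $\liminf\hat\sigma_N(\beta_N)\ge\hat\sigma_{N'}(\beta)$ for each fixed $N'$. Let $N'\to\infty$ and combine the two inequalities. □

*Proof of Theorem 3.1, lower bound.* Let $d=\lfloor\epsilon n/(2p)\rfloor\ge2$ and $D=2d^{p-1}$. Note that $D\ge dp\ge\epsilon n/4$. For $z=(z_0,\dots,z_{p-1})\in\mathbb R^p$, put $k(z)=z_0+2\sum_{j\ge1}d^{j-1}z_j$ and define $\beta$ by
$$\beta_1=\frac12+\frac{k(z)}{2(D-1)},\qquad \beta_2=b_*(2z_0-1),\qquad \beta_{j+1}=\xi z_j\quad(2\le j\le p-1),$$
where $b_*,\xi>0$ are chosen below. This affine map is invertible. It sends $\{0,1\}\times\{0,\dots,d-1\}^{p-1}$ to *lattice points* $\beta^{(0)},\dots,\beta^{(D-1)}$, indexed by $k(z)$.

Each equation $z_j(\beta)=s$ is affine in $\beta$, so it says that a certain observation has zero residual. For each $j\ge1$ and $s\in\{0,\dots,d-1\}$, take that observation as a pin. For $j=0$ and $s\in\{0,1\}$, take $\lfloor\epsilon n/4\rfloor$ copies of it as pins. There are at most $\epsilon n$ pins. Let the other $n'$ observations equal $(\mathbf e_1,2)$.

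The count $v(\beta)$ takes its minimum $v_0$ exactly at the lattice points. Moreover,
$$\hat\sigma_\infty(\beta)^2=A(v(\beta))(2-\beta_1)^2,\qquad A(v)=t^{-2}\ \text{ where }\ \rho(t)=\frac{n\delta-v}{n'},\ t\in(0,1).$$
The last fraction lies in $[\delta-\epsilon,\ \delta/(1-\epsilon)]\subset(0,1)$. Hence $A_0=A(v_0)$ lies between 1 and a constant depending on $\delta,\epsilon$. Since $\rho'\le2$, we also have $A(v_0+j)\ge A_0+j/n$.

Let $f_\lambda(b)=A_0(2-b)^2+\lambda\pi(b)$. A point $b\in[1/2,1]$ minimizes $f_\lambda$ when $\lambda=2A_0(2-b)/\pi'(b)$. This is a decreasing bijection from $[1/2,1]$ onto an interval $\Lambda\subset[2A_0,6A_0]$. Denote its inverse by $b_\lambda$. Choose $b_*\le1$, depending only on $\delta,\epsilon$, so that $\lambda\pi(b_*)\le\epsilon/20$ on $\Lambda$.

If $\lambda\in\Lambda$ and $v(\beta)=v_0+j$ with $j\ge1$, then
$$\mathcal L^\infty_\lambda(\beta)-\min f_\lambda\ \ge\ (\beta_1-b_\lambda)^2+\frac jn(2-\beta_1)^2+\lambda\pi(\beta_2)\ \ge\ \frac j{2n}+\lambda\pi(\beta_2).$$
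If $|\beta_2|=b_*$, this is at least $\lambda\pi(b_*)+1/(2n)$. Otherwise $j\ge\lfloor\epsilon n/4\rfloor$, and it is at least $\epsilon/10$ for large $n$. In contrast, the lattice point whose first coordinate is nearest to $b_\lambda$ has excess at most $\lambda\pi(b_*)+O(D^{-2})$, plus a term that vanishes with $\xi$.

Take $n$ large and then $\xi$ small. As $D^{-2}=O(n^{-2})$, all minimizers of $\mathcal L_\lambda^\infty$ with $\lambda\in\Lambda$ are lattice points. The lattice points have distinct penalties. Also, $\beta^{(k)}$ is the only minimizer at the level $\lambda_k$ defined by $b_{\lambda_k}=\beta_1^{(k)}$.

Choose open balls around the lattice points, of radius less than $b_*/2$, whose closures have disjoint images under $P$. By Lemma 5.1, for large $N$ all minimizers with $\lambda\in\Lambda$ lie in these balls, and those at $\lambda_k$ lie in the $k$-th ball. Both properties survive small perturbations of the data, because the scale is lower semicontinuous in the residuals and continuous where it is positive.

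The levels that admit a minimizer in an even ball form a closed set, and so do those that admit one in an odd ball. The two sets cover $\Lambda$. By connectedness they meet strictly between $\lambda_k$ and $\lambda_{k+1}$ for every $k$. This gives $D-1$ jumps of the stated kind. □

For the upper bound we use three standard facts over $\mathbb C$.

- The components of the common zero set of $s$ polynomials of degree at most $d$ have total degree at most $d^s$. This bound persists for the closure of a linear image [12].
- A polynomial has finitely many critical values.
- A square-free plane curve of degree $d$ has at most $d^2$ singular points.

*Proof of Theorem 3.1, upper bound.* Consider a minimizer with $\sigma=\hat\sigma>0$. Let $I=\{i:|r_i|<\sigma\}$, let $s$ be the sign vector of $\beta$, and let $S$ be its support. Write $P_s(\beta_S)$ for the polynomial that equals $P$ on vectors with these signs.

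The scale equation has non-zero derivative in $\sigma$, and $\rho'$ vanishes outside $(-1,1)$. By the Lagrange multiplier rule, there is a $\mu$ such that $(\beta_S,\sigma,\mu)$ is a critical point of
$$G=\sigma^2+\lambda P_s(\beta_S)+\mu\Big(\sum_{i\in I}(\sigma^2-r_i^2)^3-nh\sigma^6\Big),$$
with critical value $V(\lambda)$.

The system $\nabla_{\beta_S,\sigma,\mu}G=0$, $v=G$ has at most $p+3$ equations of degree at most 7. For each complex $\lambda$ it allows finitely many values of $v$. Its projection to the $(\lambda,v)$-plane therefore lies on a curve of degree at most $7^{p+3}$.

There are $3^p$ sign vectors. Each possible $I$ occurs on an open cell of the arrangement of the $2n$ hyperplanes $r_i=\pm\sigma$ in $\mathbb R^{p+1}$, as one sees by decreasing $\sigma$ slightly. So there are at most $(2en/(p+1))^{p+1}$ such sets. Minimizers with zero scale contribute the single line $v=\lambda\min\{P:\hat\sigma=0\}$.

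Consequently, a non-zero square-free polynomial $F$ of degree at most $(Cn/p)^{p+1}$ vanishes on the graph of $V$. At a jump, $F_\lambda+F_vV'_\pm=0$ holds for two different one-sided derivatives $V'_\pm$, so $\nabla F=0$. The bound on singular points completes the proof. □

## 5.2 Accuracy of warm starts

*Proof of Theorem 3.2.* Put $u=(x-1)/(R-1)\in(0,1)$, so that $\Gamma=x/(1-u+ux)$.

(i) The objective value does not increase along the downward sweep. Along the upward sweep, the objective value divided by the penalty level does not increase. Thus the reported value $W$ satisfies $W\le V(\lambda_+)$ and $W\le xV(\lambda_-)$. By concavity,
$$V(\lambda)\ge(1-u)V(\lambda_-)+uV(\lambda_+)\ge W\{(1-u)/x+u\}=W/\Gamma.$$

(ii) Fix a small $\tau>0$. Choose $b_1>b_3>b_2=0$ with $\lambda_-\pi(b_1)=1$ and $\lambda_-\pi(b_3)=u$. Define positive $s_j$ by
$$s_1^2=\tau,\qquad s_2^2=x,\qquad s_3^2=1-u+2\tau.$$
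At the level $t\lambda_-$, the three values $s_j^2+t\lambda_-\pi(b_j)$ are
$$\tau+t,\qquad x,\qquad 1-u+ut+2\tau. \tag{2}$$
The third exceeds the first for $t\le1$, and it exceeds the second for $t\ge R$.

We now realize these values with data. Choose $y_*>0$ with $\sum_j\rho(y_*/s_j)=\delta/h$. Since $\delta/h\le1$, each term lies in $(0,1)$. Take $\lfloor nh\rho(y_*/s_j)\rfloor+1$ pins equal to $(1,b_j)$, and let all other observations be $(0,y_*)$.

The number of pins lies in $(n\delta,n\delta+3]$. Hence $\hat\sigma_\infty$ is infinite outside $\{b_1,b_2,b_3\}$, and $\hat\sigma_\infty(b_j)\to s_j$ as $n\to\infty$. Fix $n$ so large that $|\hat\sigma_\infty(b_j)^2-s_j^2|\le\tau/3$ for each $j$. Then $b_3$ minimizes the limiting objective at no cold node.

Let $U_j=\{\beta:N|\beta-b_j|\le\tau'\}$ for a small fixed $\tau'>0$. By Lemma 5.1, minimizers at a cold node approach $b_1$ or $b_2$, and their scales approach the corresponding $\hat\sigma_\infty(b_j)$. The scale equation then forces the residuals of the $j$-th group of pins to zero. So for large $N$ these minimizers lie in $U_1\cup U_2$.

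For small $\tau'$ and large $N$, the scale on $U_j$ lies between $\hat\sigma_\infty(b_j)$ and twice that value. The other groups of pins have weight zero there. The $j$-th group has weight at least $a_i^2\ge1/2$ under either normalization. An IRWEN step at a grid level $\lambda'$ therefore minimizes
$$\omega N^2(\beta-b_j)^2+\lambda'\pi(\beta)\qquad\text{with }\omega\ge1/(2n).$$
Its result is $b_j+O(N^{-2})$, which belongs to $U_j$.

All reachable points thus stay in $U_1\cup U_2$. By (2), their objective values at $\lambda$ are at least $x-\tau$ for large $N$, whereas $0<V(\lambda)\le1-u+ux+3\tau$. Taking $\tau$ small proves the claim. □

## 5.3 Uncontaminated Gaussian data

For $\alpha=0$ the minimizers are scale equivariant in $\mathbf y$, so we may take the $y_i$ to be independent $N(0,1)$. The argument does not need $\mathbf y$ to be independent of $\mathbf X$. Order the observations so that $Y_i=y_i^2$ increases with $i$.

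Let $H$ be the quantile function of $\chi_1^2$ and put $T(x)=\int_0^xH$. The empirical version $T_n$ converges to $T$ uniformly, in probability. Define
$$Q=H(h),\qquad T_0=T(h),\qquad T_4=\int_0^hH^2,\qquad \ell_0=\frac{3Q}{T_0},\qquad \theta=\frac{2QT_4}{3T_0^2}.$$
With $q=H(x)^{1/2}$ and $\varphi$ the normal density, $T(x)/q^3=\int_0^12s^2\varphi(qs)\,ds$ decreases in $x$. Since $(T^{1/3})'=\frac13(q^3/T)^{2/3}$, the function $T^{1/3}$ is convex. Together with $T_4<QT_0$, this gives
$$T(h+e)\ge T_0(1+\ell_0e/9)^3\quad(0\le e\le\delta),\qquad H'(h)\ge\frac{2Q^2}{3T_0}>\theta. \tag{3}$$

For $z\ge0$, let $g_z(s)=s^2/(s^2+z)$ with $g_z(0)=0$, and put $\Phi(a,z)=\langle Yg_z(a)\rangle$. For $z<9/16$, write $z=3x(1-x)$ with $0\le x<1/4$ and set
$$\kappa(z)=(1-x)(1+2x)^2.$$
The ratio $m(s)/g_z(s)=(3-2s)(s^2+z)$ has derivative $6s(1-s)-2z$. Its value at $1-x$ is $\kappa$, which exceeds its limit $3z$ at zero. Hence
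$$m(s)\le\kappa(z)g_z(s)\ \text{ on }[0,1],\quad\text{with equality at }s=1-x. \tag{4}$$
Note that $\kappa(0)=\kappa'(0)=1$. The following inequality will locate the global minimizers.

**Lemma 5.2.** *Let $M(z)=(1+z/3)^3-z^3/108$. For all $a\in[0,1]^n$ and $z\ge0$,*
$$\Phi(a,z)\ge T(\langle m(a)\rangle)/M(z)-\|T_n-T\|_\infty.$$

*Proof.* For $z=0$, use that the support of $a$ has at least $n\langle m(a)\rangle$ elements. For $z>0$, let $N(s)$ be the fraction of indices with $a_i>s$. Then $\langle m(a)\rangle=\int N\,dm$ and $\Phi\ge\int T_n(N)\,dg_z$.

Let $\bar m\ge m$ be a distribution function on $[0,1]$ with density $\psi=d\bar m/dg_z$. The function $f=T(N)^{1/3}$ is non-increasing. By the inequalities of Jensen and Hölder,
$$T(\langle m(a)\rangle)^{1/3}\le\int f\,dm\le\int f\psi\,dg_z\le\Big(\int T(N)\,dg_z\Big)^{1/3}\Big(\int\psi\,d\bar m\Big)^{1/3}.$$
The last step writes $f\psi=f\cdot\psi^{1/3}\cdot\psi^{2/3}$ and uses $\int\psi\,dg_z=1$. It remains to choose $\bar m$ with $\int\psi\,d\bar m\le M(z)$. Observe that $dm/dg_z=3(1-s)(s^2+z)^2/z$.

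If $z\ge9/16$, take $\bar m=m$. Direct integration gives
$$\int\psi\,dm=\frac3{28z}+\frac35+\frac{3z}2\le1+z+\frac{z^2}3\le M(z),$$
because $3/(28z)\le4/21$ and $z/2-z^2/3\le3/16$.

If $z<9/16$, take $\bar m=\kappa g_z$ on $[0,1-x]$ and $\bar m=m$ on $[1-x,1]$. On the second interval $\psi$ starts at $\kappa$ and decreases, since its derivative has the sign of $4s-5s^2-z$. Also $1+z\le\sqrt2(1-x)(1+2x)$ for $x\le1/4$, so $\psi(1-b)\le2\kappa b/x$ for $b\le x$. Therefore
$$\int\psi\,d\bar m\le\kappa-\kappa\int_0^{x/2}\Big(1-\frac{2b}x\Big)6b(1-b)\,db\le\kappa-\kappa\Big(1-\frac x2\Big)\frac{x^2}4.$$
Now $\kappa=1+3x-4x^3$ and $(1+z/3)^3=1+3x-5x^3+3x^5-x^6$. Thus $\kappa\le(1+z/3)^3+x^3$, and $\kappa(1-x/2)\ge1+x$. Using $z/3\le x\le1/4$, the integral is at most $(1+z/3)^3-x^3/4\le M(z)$. □

*Proof of Theorem 3.3.* Put $K=\mathbf X\mathbf X^\top/p$, $\ell=n\lambda/(2p)$ and $\eta=5\sqrt{n/p}$. The singular values of $\mathbf X$ lie within $2\sqrt n$ of $\sqrt p$ with probability at least $1-2e^{-n/2}$ [13]. For large $C_0$ we may thus assume $\|K-\mathbf I\|\le\eta\le1/8$. All statements below hold with probability tending to one, uniformly over indices, levels and minimizers.

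*Step 1: reduction to the weights.* For $a\in[0,1]^n$ with support $I$, let $A=\operatorname{diag}(a_i)_{i\in I}$ and
$$\Phi_K(a,z)=\frac1n\mathbf y_I^\top(K_I+zA^{-2})^{-1}\mathbf y_I,\qquad z(a)=\frac\ell3\big(\langle m(a)\rangle-h\big).$$
We consider only vectors with $z(a)\ge0$. We abbreviate $\Phi_K(a,z(a))$ to $\Phi_K(a)$, and likewise for $\Phi$. Clearly $\Phi/(1+\eta)\le\Phi_K\le\Phi/(1-\eta)$.

If $z(a)>0$, the usual ridge formula gives $\ell\Phi_K(a)=\min_\beta\{\langle wr^2\rangle+\lambda P\}$, with $w$ as in Lemma 2.1. If $z(a)=0$, then $\ell\Phi_K(a)$ is the least value of $\lambda P$ among exact fits on $I$. These fits have zero scale, since $|I|\ge nh$. In both cases $V(\lambda)\le\ell\Phi_K(a)$.

Conversely, let $\hat\beta$ be a global minimizer. If its scale is positive, Lemma 2.1 shows that $a(\hat\beta)$ minimizes $\Phi_K$. If its scale is zero, let $a$ be the indicator of its zero residuals. Then $\ell\Phi_K(a)\le\ell\Phi_K(a,0)\le V(\lambda)$, so $a$ minimizes $\Phi_K$ and $z(a)=0$.

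*Step 2: localization.* Fix a small $\zeta\in(0,1)$ that depends only on $\delta$. Below, $c$ and $C$ are positive constants that do not depend on $\zeta$. We write $o_\zeta$ for a quantity that can be made arbitrarily small by taking $\zeta$ small and then $n$ large. The constant $C_0$ is chosen after $\zeta$, $\ell_1$ and $\ell_2$.

By compactness, we can choose $\ell_0<\ell_1<\ell_2<\ell_0+\zeta$ so that
$$\{1+\ell_0z/(3\ell_2)\}^3>M(z)\qquad\text{for }\zeta\le z\le(\ell_0+1)/3.$$
From now on $\ell\in[\ell_1,\ell_2]$. At the indicator of the first $\lceil(h+e)n\rceil$ observations, $\Phi$ tends to $T(h+e)/(1+\ell e/3)$. This expression has negative derivative at $e=0$. Hence $\min\Phi\le T_0-\gamma_0$ for a constant $\gamma_0>0$.

Call $a$ *nearly optimal* if $\Phi(a)\le\min\Phi+3\eta$. Every minimizer of $\Phi_K$ is nearly optimal. For large $C_0$, Lemma 5.2 and (3) show that a nearly optimal $a$ satisfies
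$$T_0\{1+\ell_0z(a)/(3\ell)\}^3/M(z(a))\le T_0-\gamma_0/2.$$
It follows that
$$z_0\le z(a)\le\zeta \tag{5}$$
for a constant $z_0>0$. Lemma 5.2 then also gives $\Phi(a)\ge T_0/2$. By Step 1, all global minimizers have positive scale.

*Step 3: a gap in the weights.* Let $a=a(\hat\beta)$, $z=z(a)$ and $\nu=-(\ell/3)\partial_z\Phi_K(a,z)$. We can write $\Phi_K(a,z)=\sum_j\omega_j/(d_j+z)$, where $\omega_j\ge0$ and the $d_j\in(0,2]$ are the eigenvalues of $AK_IA$. Thus $\nu\ge c$, and the first two derivatives in $z$ are bounded in terms of $z_0$.

Fix $i$. Let $I'=I\setminus\{i\}$, let $G$ be the $I'$ block of $K_I+zA^{-2}$, and put
$$\tilde k=K_{ii}-K_{iI'}G^{-1}K_{I'i},\qquad \tilde y=y_i-K_{iI'}G^{-1}\mathbf y_{I'},\qquad \tilde Y_i=\tilde y^2/\tilde k.$$
Then $|\tilde k-1|\le\eta$ and $|\tilde y-y_i|\le C\eta\sqrt n$. By block inversion, for fixed $z$ the function $\Phi_K$ depends on its $i$-th weight $s$ only through the term $\tilde Y_i\,g_{z/\tilde k}(s)/n$.

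Replacing $a_i$ by $s$ also changes $z$ by $\ell\{m(s)-m(a_i)\}/(3n)$. We make this change in $z$ first. It adds $-(\nu+o(1))\{m(s)-m(a_i)\}/n$ to $\Phi_K$. It alters $\tilde y$ and $\tilde k$ by $o(1)$, because $\|\partial_zG^{-1}\|\le\|G^{-1}\|/z$.

Note that $m(s)/g_{z/\tilde k}(s)\le m(s)+3.5z$ for $s>0$, also after this change in $z$. If $a_i>0$, comparison with $s=0$ gives
$$\tilde Y_i\le\nu\{m(a_i)+3.5z\}+o(1). \tag{6}$$
If $m(a_i)\le1-4z$, then $g_{z/\tilde k}(1)-g_{z/\tilde k}(a_i)\le1-m(a_i)$, and comparison with $s=1$ gives
$$\tilde Y_i\ge\nu-o(1). \tag{7}$$
In view of (5), the two cases cannot occur together. Therefore
$$a_i=0\quad\text{or}\quad m(a_i)>1-4z. \tag{8}$$

In particular $a_i\ge1/2$ on $I$. The $d_j$ are then bounded below, so $\nu\le C$. The number $k=|I|$ of retained observations satisfies $0<k/n-h\le C\zeta$. The set of pairs $(\ell,\hat\beta)$ of a level and a global minimizer is compact, and $a(\hat\beta)$ is continuous on it. By (8), $k$ is locally constant on this set.

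*Step 4: a threshold and its variation.* Given $(\ell,k)$ from a global minimizer, let $\bar a$ minimize $\Phi$ over the vectors with entries in $[1/2,1]$ for $i\le k$ and zero for $i>k$. Moving the support of $a$ to the first $k$ indices, in order, does not increase $\Phi$. So $\bar a$ is nearly optimal and satisfies (5).

Now put $z=z(\bar a)$ and $\nu=-(\ell/3)\partial_z\Phi(\bar a,z)\ge c$. By definition,
$$\frac1n\sum_{i\le k}m(\bar a_i)=h+\frac{3z}\ell,\qquad \frac1n\sum_{i\le k}\frac{Y_i\bar a_i^2}{(\bar a_i^2+z)^2}=\frac{3\nu}\ell. \tag{9}$$
The derivative of $a\mapsto\Phi(a)$ in its $i$-th coordinate has the sign of
$$Y_iz-3\nu(1-\bar a_i)(\bar a_i^2+z)^2.$$
Since $0<Y_i\le Q+o_\zeta$ for $i\le k$, this is negative if $\bar a_i=1/2$ and positive if $\bar a_i=1$. Hence it vanishes. It follows that $1-\bar a_i\le Cz$ and, by (9), that $\nu=Q+o_\zeta$.

By the implicit function theorem, $\bar a_i$ is a fixed smooth function of $(Y_i,z,\nu)$. At $z=0$ this function equals 1, its $z$-derivative is $-Y_i/(3\nu)$, and its $\nu$-derivative is zero.

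Take two global minimizers, at possibly different levels. Let $\Delta$ denote differences between their associated quantities, and put $e=k/n-h$. Subtract the two versions of (9), applying the mean value theorem to the common summands. The other summands have $Y_i=Q+o_\zeta$. Up to errors $o_\zeta(|\Delta e|+|\Delta z|+|\Delta\nu|+|\Delta\ell|)$, we obtain
$$\Delta e=\frac{T_0}Q\Delta z,\qquad Q\Delta e+\Big(\frac{2T_4}{3Q}-2T_0\Big)\Delta z=\frac{T_0}Q\Delta\nu-\frac{T_0}{\ell_0}\Delta\ell.$$
Define the threshold $\Theta=\nu\kappa(z)$. To the same accuracy, $\Delta\Theta=\Delta\nu+Q\Delta z$. Solving the two equations gives
$$\Delta\Theta=\theta\,\Delta e+\frac{T_0}3\Delta\ell+o_\zeta(|\Delta e|+|\Delta\ell|). \tag{10}$$

*Step 5: the threshold is close to an order statistic.* Let $B=\lceil n\sqrt\eta\rceil$. For large $C_0$, the ratio $B/n$ is much smaller than $z_0$. Changing $B$ weights next to index $k$ from $\bar a_i$ to values $s_i\in\{0\}\cup[1/2,1]$ changes $\Phi$ by
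$$\frac1n\sum_i\big[Y_i\{g_z(s_i)-g_z(\bar a_i)\}-\nu\{m(s_i)-m(\bar a_i)\}\big]+O(B^2/n^2).$$
By near optimality, this is at least $-3\eta\ge-3B^2/n^2$. We apply it twice: first setting the last $B$ positive weights to zero, and then setting the first $B$ zero weights to the point of equality in (4). By (4),
$$Y_{k-B}-CB/n\ \le\ \Theta\ \le\ Y_{k+B}+CB/n. \tag{11}$$

Thus $\Theta=H(k/n)+O(B/n)+o(1)$. Combining this with (10) and $H'(h)>\theta$ gives, for small $\zeta$,
$$\Delta e\ge c\,\Delta\ell-CB/n-o(1)\qquad\text{whenever }\Delta\ell\ge0. \tag{12}$$
For large $C_0$, the count $k$ therefore increases by at least $c_1n$ from $\ell_1$ to $\ell_2$, where $c_1>0$ depends only on $\delta$.

*Step 6: counting the discontinuities.* Use the standard representation
$$Y_j=H\Big(\frac{E_1+\dots+E_j}{E_1+\dots+E_{n+1}}\Big),$$
with independent standard exponential variables $E_j$. Suppose that two minimizers at the same level retain $k$ and $k+L$ observations, where $L\ge DB$ and $D\ge4$ is a large constant. By (10) and (11),
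$$\{H'(h)-o_\zeta\}\sum_{k+B<j\le k+L-B}E_j\ \le\ (\theta+o_\zeta)L+CB.$$
For small $\zeta$ and large $D$, these $L-2B\ge L/2$ variables have average at most $\vartheta=\{1+\theta/H'(h)\}/2<1$.

Call a block of consecutive indices *deficient* if its length is at least $D/2$ and its average is at most $\vartheta$. Let $W_j$ be the total length of the deficient blocks that start at $j$. The sequence $(W_j)$ is stationary and ergodic. Chernoff's bound gives $\mathbb EW_j\le\sum_{L\ge D/2}L\exp(-cL)$. For large $D$, the ergodic theorem then gives $\sum_{j\le n}W_j\le c_1n/4$ with probability tending to one. Hence the distinct intervals $[k,k+L]$ of the above kind have total length at most $c_1n/2$.

Now take any path. By Step 3, every discontinuity of $k$ along it is a discontinuity of the path. If there are infinitely many, we are done. Otherwise $k$ is piecewise constant, and by compactness both of its one-sided values at a discontinuity belong to global minimizers at that level.

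The upward changes of $k$ cover an interval of length at least $c_1n$. Those of size at least $DB$ cover at most $c_1n/2$ of it. There are therefore at least $c_1n/(2DB)$ others. As $n/B\ge\frac12\min\{n,\eta^{-1/2}\}$, this proves (i).

*Step 7: warm starts.* Suppose that $p/n^2\to\infty$, so that $\eta\sqrt n\to0$. Let $I$ be the retained set of a global minimizer and let $e=|I|/n-h\in(0,C\zeta]$. By (6), (7) and $|\tilde y-y_i|=o(1)$, we have $Y_i\le C$ on $I$ and $Y_i\ge c$ off $I$. Also $\langle Y1_I\rangle\ge T_0/2$.

Assume that the current vector $a$ has support $I$ and entries at least $1/2$ there. At any level $\ell\in[\ell_1,\ell_2]$, we then have $0<z=z(a)\le\ell e/3$. Put $\mathbf v=(K_I+zA^{-2})^{-1}\mathbf y_I$. The next residuals are $zA^{-2}\mathbf v$ on $I$ and $y_i-K_{iI}\mathbf v$ off $I$. Uniformly in $i$ and $a$,
$$\frac{r_i}z=\frac{y_i}{a_i^2+z}+o(1)\quad(i\in I),\qquad r_i=y_i+o(1)\quad(i\notin I).$$
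Thus $\max_I|r_i|\le Cz$ and $\langle r^21_I\rangle\ge cz^2$.

Let $\sigma_-=c_2z/\sqrt e$ and $\sigma_+=C_2z/\sqrt e$, with $c_2$ small and $C_2$ large, both independent of $\zeta$. Note that $\sigma_+\le C\sqrt e$. For small $\zeta$ and every $\sigma\in[\sigma_-,\sigma_+]$, we have $|r_i|/\sigma\le1/2$ on $I$ and $|r_i|/\sigma>1$ off $I$. On this interval the scale equation becomes $\langle\rho(r/\sigma)1_I\rangle=e$.

Since $t^2\le\rho(t)\le3t^2$ for $|t|\le1$, the left side exceeds $e$ at $\sigma_-$ and is less than $e$ at $\sigma_+$. So the new scale lies in $[\sigma_-,\sigma_+]$. The new vector $a$ again has support $I$, with entries at least $3/4$.

By induction, the rejected set never changes. Since $B/n\to0$, (12) shows that global minimizers at levels with $|\lambda/\lambda_0-1|\ge\gamma$ retain a different number of observations. This proves (ii). □
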